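# Posterior moderate deviations and the number of clusters in Dirichlet and Pitman–Yor mixtures of normals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real sample of size $n$ is modelled by a Dirichlet or Pitman–Yor location mixture of unit-variance normal laws, with a normal base measure of variance $\tau^2$. We find the exact posterior asymptotics of the number $K_n$ of clusters when the true mixing density is comparable to, and has the same tails as, a multiple of a normal density of variance $\sigma^2$. Under the Dirichlet prior with mass $\theta$, the ratio $K_n/\ln n$ converges to $\theta+1/(2\operatorname{arcosh}(1+\sigma^{-2}))$. Under the Pitman–Yor prior with index $0<\alpha<\sigma^2/\tau^2$, the ratio $K_n/(n^\alpha(\ln n)^{1-\alpha})$ converges to an explicit constant. The posterior therefore concentrates on the critical moderate deviation scale of Favaro, Feng and Gao. In both cases we prove a posterior large deviation principle with speed $\ln n$. In the second case we also identify the moderate deviations at all larger scales.

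*Key words and phrases:* $\alpha$-diversity; Dirichlet process mixture; Ewens–Pitman partition; Gauss quadrature; large and moderate deviations; number of clusters

## 1 Introduction

Let the type proportions in a population have the Poisson–Dirichlet law $PD(\alpha,\theta)$, with $0\le\alpha<1$ and $\theta>-\alpha$. Label the types by independent draws from a density $h$ on $\mathbb R$. Write $Y_1,\dots,Y_n$ for the labels in a sample, and $K_n$ for the number of distinct ones.

The prior behaviour of $K_n$ is well understood. If $\alpha=0$, then $K_n/\ln n\to\theta$. If $\alpha>0$, then $K_n/n^\alpha$ converges to a positive random variable, the $\alpha$-diversity [16]. Large deviations were obtained in [6]. For $\alpha>0$, Favaro, Feng and Gao [5] proved that $K_n/(n^\alpha\beta_n)$ satisfies a large deviation principle (LDP) with speed $\beta_n^{1/(1-\alpha)}$ and rate function
$$I_\alpha(x)=(1-\alpha)\alpha^{\alpha/(1-\alpha)}x^{1/(1-\alpha)},\qquad x\ge0,$$
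provided that
$$\beta_n/n^{1-\alpha}\to0,\qquad \beta_n/(\ln n)^{1-\alpha}\to\infty. \tag{1.1}$$
They found the same principle conditionally on an initial sample of fixed size, and suggested that prior and posterior might differ at the critical scale $(\ln n)^{1-\alpha}$. Peng and Zhou [15] later showed that the prior principle only needs $\beta_n\to\infty$ in place of the second condition.

In clustering and density estimation the labels are hidden. One observes $X_i=Y_i+\xi_i$, where the $\xi_i$ are independent standard normal errors. This is the conjugate mixture model [12], and $K_n$ is its number of clusters. Much less is known about the law of $K_n$ given $X_1,\dots,X_n$. Miller and Harrison [14] proved that it is inconsistent for the number of components of a finite mixture. Yang, Xia, Ho and Jordan [22] bounded ratios of successive posterior probabilities, and asked whether the posterior growth agrees with the prior growth. For data from a finite mixture and $\alpha=0$, Ascolani [2] proved upper and lower bounds of order $\ln n$.

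This paper gives exact asymptotics in a nonparametric setting. The following assumption is in force throughout.

**(A)** The base density $h$ is normal with variance $\tau^2$. Under $\mathbf P_0$ the observations are independent with law $g_0*N(0,1)$. For some $y_0$ and some $\sigma^2>\alpha\tau^2$, the function $g_0(y)e^{(y-y_0)^2/2\sigma^2}$ is bounded away from $0$ and $\infty$ and has a limit as $|y|\to\infty$.

For example, $g_0$ may be a normal density, or a finite mixture of normal densities with a unique widest component. The restriction on $\sigma$ is void when $\alpha=0$. Put
$$\kappa=\frac1{2\operatorname{arcosh}(1+\sigma^{-2})},\qquad R=\int\Big(\frac h{g_0}\Big)^{1/(1-\alpha)}g_0 .$$
The inequality $\sigma^2>\alpha\tau^2$ is exactly the condition for $R$ to be finite. We prove that, under the posterior,
$$\frac{K_n}{\ln n}\to\theta+\kappa\quad(\alpha=0),\qquad\qquad \frac{K_n}{n^\alpha(\ln n)^{1-\alpha}}\to\alpha^{-\alpha}\Big(\frac\kappa R\Big)^{1-\alpha}\quad(\alpha>0),$$
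together with the corresponding LDPs. Under (1.1) the posterior rate function is $RI_\alpha$. At the critical scale it is $RI_\alpha(x)-\kappa\ln x$, up to an additive constant.

The reason is that the data determine about $2\kappa\ln n$ weighted moments of the mixing measure. Matching them requires $\kappa\ln n$ atoms. Most of these lie far in the tails, where atoms are so improbable that the posterior uses no more than it must. The proof makes the moments into integration variables by means of Gauss quadrature. It then replaces all the other atoms while keeping the moments fixed.

Several ingredients come from earlier work. Moment matrices and quadrature were applied to mixtures in [11, 21]. That a logarithmic number of atoms is needed to approximate such mixtures, and suffices to fit them, is known up to constants [13, 17]. Hermite expansions of the kind used below appear in [8, 18]. The Poisson augmentation is standard [7, 16].

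Section 2 sets up a Poisson representation of the posterior. Section 3 treats the scales (1.1). Section 4 treats the critical scale and the Dirichlet case.

For large deviations we refer to [4]. A posterior LDP holds *in probability* if, for each fixed open or closed set, the usual bound holds up to an error tending to zero in $\mathbf P_0$-probability. Estimates are asserted for large $n$, and $c,C$ are positive constants. We write $\mu(F)=\int F\,d\mu$ and identify densities with measures.

## 2 A Poisson representation of the posterior

### Hermite coordinates

Define $a>0$ by $\cosh2a=1+\sigma^{-2}$, so that $\kappa=1/(4a)$, and put
$$k=\lfloor\kappa(\ln n-\tfrac12\ln\ln n)\rfloor .$$
Translate so that $y_0=0$. Write $g_0=u_0g$, where $g$ is a multiple of the $N(0,\sigma^2)$ density, $c\le u_0\le C$, and $u_0\to1$ at infinity.

If $Y\sim N(0,\sigma^2)$, the squared correlation of $X$ and $Y$ is $1/\cosh2a$. We can therefore rescale the two axes separately so that $X\sim N(0,1/\sinh2a)$, while $Y-X$ is independent of $X$ and has the $N(0,\tanh a)$ density $\phi$. We keep the notation $g,h,u_0,X_i$. Neither $R$ nor the posterior of $K_n$ changes.

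Let $f$ be the mixture generated by $g$. By Bayes' formula, the mixing measure $g\mu$ generates the mixture $r_\mu f$, where $r_\mu=\phi*\mu$. The truth corresponds to $\mu_0=u_0\,dy$, and we write $r_0=r_{\mu_0}$.

Let $\gamma$ be the standard normal density and $H_j$ its orthonormal polynomials. Set
$$\varphi_j=H_j\sqrt\gamma,\qquad \psi_j(y)=2^{1/4}\varphi_j(\sqrt2y)=\Lambda_j(y)\gamma(y),$$
where $\Lambda_j(y)=(4\pi)^{1/4}H_j(\sqrt2y)$. Both families are orthonormal bases of $L^2(dy)$. By [20, Lemma 1.5.1],
$$|\psi_j(y)|\le C\big(|2j+1-y^2|+(j+1)^{1/3}\big)^{-1/4},$$
and $|\psi_j(y)|\le Ce^{-cy^2}$ for $y^2\ge4j+2$. Consequently
$$\|\psi_j\|_3\le C(j+1)^{-1/12},\qquad \sum_{i\in\mathbb Z}\sup_{[i,i+1]}|\psi_j|\le C(j+1)^{1/4},\qquad \sum_{i\le j}\psi_i^2\le C\sqrt{j+1}. \tag{2.1}$$
Also $\int u\varphi_j^2\to0$ for every bounded $u$ vanishing at infinity. Since $\psi_j$ is an eigenfunction of the Fourier transform, the same bounds give $\|\phi*\psi_j\|_\infty\le C(j+1)^{-1/4}$.

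Convolving the generating function $e^{-y^2/2+2ty-t^2}$ with $\phi$ gives
$$\phi*\psi_j(x)=Ce^{-aj}\psi_j(x\cosh a)f(x)^{-1/2}.$$
Hence the functions $e_j=\lambda_j^{-1/2}\phi*\psi_j$ are orthonormal in $L^2(nf)$, where
$$\lambda_j=Cne^{-2aj}\asymp\sqrt k\,e^{-2a(j-2k)}.$$
For a finite measure $\mu$ it follows that
$$r_\mu-r_0=\sum_jz_je_j,\qquad z_j=z_j(\mu)=\sqrt{\lambda_j}\,(\mu-\mu_0)(\psi_j)=n\int e_j(r_\mu-r_0)f .$$
We write $|z|^2=\sum_{j\le2k}z_j^2$.

Let $\mathcal X_n=\{x:x^2\le2\ln n/\sinh2a\}$, so that $n\int_{\mathcal X_n^c}f\to0$. We have
$$\sum_{j\le2k}e_j^2\le C/k\ \text{ on }\mathbb R,\qquad |e_j|\le Cn^{-c}e^{a(j-2k)/2}\ \text{ on }\mathcal X_n. \tag{2.2}$$
The first bound follows from the estimate on $\|\phi*\psi_j\|_\infty$. For the second, Mehler's formula $\sum_je^{-aj}\psi_j(x)^2=Ce^{-x^2\tanh(a/2)}$ gives $|e_j|\le Ce^{aj/2}n^{-\tanh(a/2)/(2\tanh a)}$ on $\mathcal X_n$. Now use $e^{ak}\le n^{1/4}$ and $2\tanh(a/2)>\tanh a$.

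We need one complex estimate. There is $\epsilon_0\in(0,1/2)$ such that, with
$$\mathcal C=[-(2+\epsilon_0)\sqrt k,\ (2+\epsilon_0)\sqrt k],$$
for each fixed $d\ge0$, all $j\ge2(k-d)$, and $\operatorname{dist}(\zeta,\mathcal C)/\sqrt k\in[\epsilon_0/2,\epsilon_0]$,
$$|\Lambda_j(\zeta)|\le C_d\,k^{1/4}e^{a|j-2k|/4}|H_{k-d}(\zeta)|^2. \tag{2.3}$$
Indeed, the Plancherel–Rotach formula [3] says that $|H_i(2\sqrt i\,\zeta)|\asymp i^{-1/4}e^{i\Xi(\zeta)}$ locally uniformly off $[-1,1]$, with $\Xi$ harmonic. This gives (2.3) for $j=2k+O(1)$.

For larger $j$, use the Hermite recurrence. Over a block of $b$ steps, its transfer matrices are within $O(\epsilon_0+b/k)$ of a single matrix $\left(\begin{smallmatrix}x&-1\\1&0\end{smallmatrix}\right)$ with $x\in[-2,2]$. The $b$th power of that matrix has norm at most $Cb$. Choose $b$ with $2Cb\le e^{ab/4}$, and then choose $\epsilon_0$ small.

### The Poisson measure

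Put $\eta=hg^{-\alpha}$. By (A), $\ln\eta$ is a quadratic polynomial with leading coefficient $-\omega<0$. Under $\mathbb P_s$, let $\mu=\sum w_i\delta_{y_i}$, where the points $(w_i,y_i)$ form a Poisson process with intensity
$$\frac{s\alpha}{\Gamma(1-\alpha)}w^{-1-\alpha}\eta(y)\quad(\alpha>0),\qquad\quad sw^{-1}e^{-wg(y)}\eta(y)\quad(\alpha=0).$$
Then $\mu$ is finite, and $g\mu$ is a stable or gamma random measure with parameter $sh$. Define
$$L(\mu)=e^{-n(\mu(g)-1)}\prod_{i\le n}\frac{r_\mu(X_i)}{r_0(X_i)},\qquad Z(s)=\mathbb E_sL(\mu).$$

**Lemma 2.1.** *If $\alpha=0$, then*
$$E[x^{K_n}\mid X_1,\dots,X_n]=(1+n)^{\theta(x-1)}Z(\theta x)/Z(\theta),\qquad x>0.$$
*If $\alpha>0$, let $n^\alpha S$ have the gamma law with shape $K_n+\theta/\alpha$, given $K_n$ and the data. Then the posterior density of $S$ is proportional to $s^{\theta/\alpha-1}Z(s)$.*

*Proof.* Expand the product in $L$ and apply the multivariate Mecke formula [9]. Up to a factor free of $s$, one obtains $e^{-sn^\alpha}$ times a sum over partitions of the data. A block of size $j$ contributes its marginal likelihood under $h$, multiplied by $s\alpha n^{\alpha-j}\Gamma(j-\alpha)/\Gamma(1-\alpha)$. For $\alpha=0$ the two factors are $(1+n)^{-s}$ and $s\Gamma(j)(1+n)^{-j}$.

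The prior probability of a partition with block sizes $j_1,\dots,j_K$ is proportional to
$$\alpha^K\Gamma(K+\theta/\alpha)\prod_i\frac{\Gamma(j_i-\alpha)}{\Gamma(1-\alpha)},\qquad\text{respectively}\qquad \theta^K\prod_i\Gamma(j_i).$$
Comparing these expressions proves both claims. □

For $\alpha>0$ put $t=s^{1/(1-\alpha)}$ and $V(s)=RI_\alpha(s)=V(1)t$. For $\alpha=0$ put $t=V=0$; in that case $s$ always stays in a compact subset of $(0,\infty)$.

Call an atom *far* if $y\notin\mathcal C$ and $w>k^{-5}$. Write $\mu=\nu+\mu^f$, where $\mu^f$ consists of the far atoms and $\#\mu^f$ is their number. The two parts are independent, and $\mathbb E_s\#\mu^f\le se^{-ck}$.

### Quadrature

For polynomials put $\langle p,p'\rangle_\mu=\mu(pp'\gamma)$, with norm $\|p\|_\mu$. We omit the subscript for Lebesgue measure. Given $l\le2k$, define
$$m(\mu)=(\mu(\psi_j))_{j<2l},\qquad G_l(\mu)=(\mu(\varphi_i\varphi_j))_{i,j<l},\qquad N_\mu=\sum_{i,j<l}(G_l(\mu)^{-1})_{ij}\varphi_i\varphi_j,$$
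$$\Psi_l(\mu)=-2\ln\det G_l(\mu)+\int(\alpha\ln N_\mu+\ln\eta)N_\mu\,d\mu .$$
The matrix $G_l$ is a linear function of $m$. When it is positive definite, there is exactly one measure $Q(m)=\sum_{i\le l}w_i\delta_{y_i}$ with $l$ atoms and moment vector $m$. This is Gauss quadrature [19]. The nodes are the zeros of the $l$th orthogonal polynomial, and they depend smoothly on $m$. Put
$$\ell_i(y)=\frac{\gamma(y)}{w_i\gamma(y_i)}\prod_{j\ne i}\Big(\frac{y-y_j}{y_i-y_j}\Big)^2 .$$
If $m(\mu)=m$, exactness of the quadrature shows that $N_\mu=\sum\ell_i$, and that $\ell_i\,d\mu$ is a probability with mean $y_i$. Therefore $N_\mu(y_i)=1/w_i$, and
$$\int\Phi N_\mu\,d\mu\le\sum_i\Phi(y_i)\qquad\text{for concave }\Phi. \tag{2.4}$$
If the eigenvalues of $G_{l+1}(\mu)$ lie in $[c,C]$, the monic orthogonal polynomial $\pi$ of degree $l$ satisfies $\|\pi\|^2\le C\,l!$. Reading off its three leading Hermite coefficients gives
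$$\sum y_i=O(\sqrt l),\qquad\sum y_i^2=l^2+O(l),\qquad\sum\ln\eta(y_i)=-\omega l^2+O(l). \tag{2.5}$$

For a measure $q$ with $l$ atoms, the confluent Vandermonde determinant gives
$$dm(q)=b_l\,(\det G_l(q))^2\prod_i w_i^{-1}dw_i\,dy_i .$$
Here $b_l$ is $\prod_{i<l}(i!)^2$ times the product of the leading coefficients of $\Lambda_0,\dots,\Lambda_{2l-1}$. Stirling's formula gives $b_l=e^{O(l)}$. Thus the intensity of sets of $l$ atoms under $\mathbb P_s$ is
$$A_ls^le^{\Psi_l(q)}\,dm(q),\qquad A_l=e^{O(l)}, \tag{2.6}$$
with an additional factor $e^{-q(g)}$ when $\alpha=0$. Finally, put
$$\mathcal W(q,\nu,\mu^f)=L(q+\nu+\mu^f)\,\frac{\det G_l(q)}{\det G_l(q+\nu)}\,e^{\Psi_l(q)-q(g)} .$$

**Lemma 2.2.** *For each $\epsilon>0$ there is a fixed function $\chi=p^2\gamma$, with $p$ a polynomial, such that for all $F\ge0$,*
$$\mathbb E_s\big[F(m(\nu))e^{-\Psi_l(\nu)};\ N_\nu\le k^{3/4},\ \nu(\chi)\le\mu_0(\chi)+\epsilon\big]\le A_ls^le^{-V(s)+C\epsilon(t+k)}\int F\,dm. \tag{2.7}$$
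*For each fixed integer $M\ge0$,*
$$Z(s)\ge(3k)^{-M}A_ls^l\,\mathbb E_s\Big[\int\mathcal W(q,\nu,\mu^f)\,dm(q);\ \#\mu^f\le M\Big]. \tag{2.8}$$

*Proof.* For $\alpha>0$, the functional $\int\chi^\alpha\eta-\mu_0(\chi)$ is continuous on nonnegative integrable functions. Its maximum is $V(1)$, attained at $\chi_*=(\alpha\eta/u_0)^{1/(1-\alpha)}$. By density, choose $\chi=p^2\gamma$ with value at least $V(1)-\epsilon$. For $\alpha=0$ take $\chi=0$.

By the Cauchy–Binet formula, the weights $\det G_l(q)/\det G_l(\nu)$ define a probability on sets $q$ of $l$ atoms of $\nu$. Atom $i$ is chosen with probability $\rho_i=w_iN_\nu(y_i)$. The entropy of this law is at most $\sum\mathsf h(\rho_i)$, where $\mathsf h$ is the binary entropy. The mean of $\Psi_l(q)-\Psi_l(\nu)$ is twice that entropy plus $\alpha\sum\rho_i\ln(1/\rho_i)$. Hence some $q$ satisfies
$$\Psi_l(q)\le\Psi_l(\nu)+3\sum_i\mathsf h(\rho_i).$$

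Let $\mathcal E(\nu)=\sum_i\min(1,k^{3/4}w_i)^{(1+\alpha)/2}$. Use $\mathsf h(\rho)\le\epsilon+C_\epsilon(1-\rho)$ for the atoms of $q$, and $\mathsf h(\rho)\le C\rho^{(1+\alpha)/2}$ for the others. Since $\sum_{i\in q}(1-\rho_i)=\sum_{i\notin q}\rho_i$, on the event in (2.7) we get
$$e^{-\Psi_l(\nu)}\le\sum_q\exp\big\{-\Psi_l(q)+3\epsilon l+C_\epsilon\mathcal E(\nu-q)+t[\mu_0(\chi)+\epsilon-(\nu-q)(\chi)]\big\}.$$
Apply the Mecke formula, (2.6), and translation invariance of $dm$. It remains to note that
$$\ln\mathbb E_se^{C_\epsilon\mathcal E(\nu)-t\nu(\chi)}\le C_\epsilon sk^{3\alpha/4}\ln k-t\int_{\mathcal C}\chi^\alpha\eta .$$
This follows from the exponential formula and $e^{x-y}-1\le(e^x-1)+(e^{-y}-1)$ for $x,y\ge0$. The first term is $o(t+k)$ uniformly in $s$, which proves (2.7).

For (2.8), fix a configuration. Sum $\det G_l(q)/\det G_l(q+\nu)$ over its decompositions $q+\nu+\mu^f$ with $\#\mu^f\le M$. There are at most $(l+M+1)^M$ choices of $\mu^f$, and each contributes at most one by Cauchy–Binet. Multiply by $L$ and apply the Mecke formula. □

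**Lemma 2.3.** *For each $\epsilon>0$ there is a function $\bar u$ with $0\le\bar u\le\min((1-c_\epsilon)u_0,C_\epsilon\eta)$ and the following property. Put $v_D=\sum_{j<4k}(D-\bar u)(\psi_j)\psi_j$, and let $\mathcal D$ be the set of measures $D$ such that*
$$\|v_D\|_\infty\le k^{-1/13},\qquad\int(1+y^2)\,dD\le C_\epsilon,\qquad D(\mathcal C^c)\le k^{-5}.$$
*Then $\mathbb P_s(\nu\in\mathcal D)\ge\mathbb P_s(\mu\in\mathcal D)\ge e^{-V(s)-\epsilon(t+k)}$. For $\alpha>0$ this holds uniformly when $t/k$ is bounded below.*

*Proof.* The first inequality holds because measures in $\mathcal D$ have no far atoms. For $\alpha=0$ take $\bar u=0$. The event $\mu(\mathcal C)\le1/k$ has probability at least $k^{-C}$. Independently, $\int_{\mathcal C^c}(1+y^2)\,d\mu\le k^{-5}$ with probability tending to one.

For $\alpha>0$, tilt $\mathbb P_s$ by $e^{-t\mu(\bar\chi)}$, where $\bar\chi=(1+\epsilon')\chi_*+\epsilon'$. The tilted measure has mean density $\bar u=\alpha\eta\bar\chi^{\alpha-1}$. Its $j$th cumulant density is at most $C_{j,\epsilon'}t^{1-j}\eta$. By the last bound in (2.1), under the tilted law
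$$\mathbb E\|v_\mu\|_2^2=O(k^{-1/2}),\qquad \mathbb E\|v_\mu\|_4^4=O(k^{-1}).$$
Moreover $\|v_\mu\|_\infty^3\le3\|v_\mu\|_4^2\|v_\mu'\|_2$ and $\|v_\mu'\|_2\le C\sqrt k\|v_\mu\|_2$. Thus $\|v_\mu\|_\infty=O_P(k^{-1/12})$.

By Markov's inequality, $\mathcal D$ has tilted probability at least $1/2$. Also $\mu(\bar\chi)\to\alpha\int\bar\chi^\alpha\eta$ in tilted probability. Undoing the tilt therefore costs $\exp\{-t(1-\alpha)\int\bar\chi^\alpha\eta-o(t)\}$. Finally, $(1-\alpha)\int\bar\chi^\alpha\eta\to V(1)$ as $\epsilon'\to0$. □

## 3 Moderate deviations above the critical scale

**Theorem 3.1.** *Assume (A), $0<\alpha<1$ and (1.1). The posterior law of $K_n/(n^\alpha\beta_n)$ satisfies, in probability, an LDP on $[0,\infty)$ with speed $\beta_n^{1/(1-\alpha)}$ and rate function $RI_\alpha$.*

By Jensen's inequality, $R\ge1$, with equality only when $g_0=h$. Thus the principle of [5] survives conditioning on the data precisely when the base density is the true mixing density.

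The proof estimates $Z(s)$ within a factor $e^{O(k)+o(t)}$. The lemmas below also hold for $\alpha=0$. Put
$$\Omega_n=k^{\alpha k/2}e^{-\omega k^2}\prod_{j<2k}\lambda_j^{-1/2}=e^{O(k^2)}.$$

**Lemma 3.2.** *If $M\ge1$ and $|z(\mu)|\le M\sqrt k$, then*
$$|(\mu-\mu_0)(\varphi_i\varphi_j)|+|(\nu-\mu_0)(\varphi_i\varphi_j)|\le CMe^{-c(2k-i-j)},\qquad i,j\le k. \tag{3.1}$$
*For fixed $\epsilon\in(0,1)$ and all $1\le M\le k^2$,*
$$\mathbb P_s(|z|\le M\sqrt k\mid\mu^f)\le\Omega_n(1\vee s)^ke^{-V(s)+C\epsilon t+Ck\ln2M}. \tag{3.2}$$

*Proof.* The product $\varphi_i\varphi_j$ is a combination of $\psi_0,\dots,\psi_{i+j}$. By Hölder's inequality and (2.1), the coefficient of $\psi_r$ is at most $C((i+1)(j+1)(r+1))^{-1/12}$ in absolute value. Also
$$|(\mu-\mu_0)(\psi_r)|\le CMk^{1/4}e^{-a(2k-r)}.$$
Summing over $r$ proves (3.1) for $\mu$. Since $\|yp\|\le2\sqrt k\|p\|$ when $\deg p<k$, we then have
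$$\int_{\mathcal C^c}\varphi_i^2\,d\mu\le\frac{\|y^{k-i}H_i\|_\mu^2}{((2+\epsilon_0)^2k)^{k-i}}\le CMe^{-c(k-i)}.$$
The Cauchy–Schwarz inequality gives (3.1) for $\nu$.

Take $l=k-\lceil C_1\ln2M\rceil$ with $C_1$ large. By (3.1), the eigenvalues of $G_{l+1}(\nu)$ lie in a fixed interval $[c,C]$. Hence $N_\nu\le C\sqrt k$, and (2.4) and (2.5) give
$$\Psi_l(\nu)\le\tfrac\alpha2k\ln k-\omega l^2+Ck .$$
Moreover $\nu(\chi)\le\mu(\chi)=\mu_0(\chi)+o(1)$. Given $\mu^f$, the vector $m(\nu)$ is confined to an ellipsoid of volume at most $(CM)^{2k}\prod_{j<2l}\lambda_j^{-1/2}$. Apply (2.7) to its indicator. Replacing $l$ by $k$ costs at most $e^{Ck(k-l)}$. □

Fix $\delta>0$; constants may now depend on $\delta$. Let $\mathcal A$ be the event on which:

- all $X_i$ lie in $\mathcal X_n$;
- $\sum_{j\le2k}\big(\sum_ie_j(X_i)-n\mathbf E_0e_j\big)^2\le Ck$;
- the matrix $\big(\sum_ie_j(X_i)e_{j'}(X_i)\big)_{j,j'\le2k}$ has norm at most $C$;
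- $\sum_ie_j(X_i)^2\le C(1+|j-2k|)^2$ for every $j$.

The mean of the matrix has bounded norm, and by (2.2) the variances of its entries have bounded sum. Markov's inequality thus gives $\mathbf P_0(\mathcal A)\ge1-\delta$ for a suitable $C$.

The inequality $x^n\le e^{n(x-1)}$ shows that
$$\mathbf E_0\big[L(\mu)e^{\sum_iF(X_i)}\big]\le\exp\Big\{n\int(e^F-1)r_\mu f\Big\}. \tag{3.3}$$
Take $e^F=1-c\sqrt k\,T$, where $T=\sum_{j\le2k}z_je_j/|z|$. By (2.2) we can ensure $c\sqrt k|T|\le1/2$. Using $\ln(1-x)\ge-x-x^2$ and the definition of $\mathcal A$, we obtain
$$\mathbf E_0[L(\mu);\mathcal A]\le e^{Ck-c\sqrt k|z(\mu)|}. \tag{3.4}$$

**Lemma 3.3.** *For each $\epsilon\in(0,1)$,*
$$\mathbf E_0[Z(s);\mathcal A]\le\Omega_n(1\vee s)^ke^{-V(s)+C\epsilon t+Ck}+e^{-c_\epsilon n}. \tag{3.5}$$
*In the range of Lemma 2.3 there are random variables $\Theta_s\ge0$, with $\mathbf E_0\Theta_s\le C_\epsilon k$, such that on $\mathcal A$*
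$$Z(s)\ge\Omega_ns^ke^{-V(s)-\epsilon t-\Theta_s}. \tag{3.6}$$

*Proof.* The function $\chi$ is a finite combination of the $\psi_j$. Hence $\mu(\chi)=\int Tr_\mu f$ for a fixed bounded $T$, and on $\mathcal A$ we have $\sum T(X_i)=n\mu_0(\chi)+o(n)$. Apply (3.3) with $e^F=1-bT$ and $b$ small. It shows that measures with $\mu(\chi)>\mu_0(\chi)+\epsilon$ contribute at most $e^{-c_\epsilon n}$ to (3.5).

The other measures have probability at most $e^{-V(s)+2\epsilon t}$, by the exponential formula. So (3.4) disposes of those with $|z|>k^{5/2}$. For the rest, multiply (3.2) by (3.4) on the shell $M-1\le|z|/\sqrt k\le M$, and sum over $M\le k^2$. This proves (3.5).

For (3.6), use (2.8) with $l=k$ and $M=0$. Restrict to $\mu=D\in\mathcal D$ and to those $q$ for which $z_j=z_j(q+D)$ lies in $[-1,1]$ for all $j<2k$. Every such choice of the $z_j$ occurs, with $q$ the quadrature of
$$u=u_0-\bar u-v_D+\sum_{j<2k}z_j\lambda_j^{-1/2}\psi_j,$$
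because $c_\epsilon\le u\le C$. The region of integration thus has volume at least $\prod_{j<2k}\lambda_j^{-1/2}$.

Gauss quadrature underestimates the integral of a function with nonnegative derivative of order $2k$. Applied to $e^{xy-x^2/2}$, this gives $\int\gamma(y-x)\,q(dy)\le\sup u$. Therefore
$$q([x,x+1])\le C\qquad\text{for all }x. \tag{3.7}$$
In particular $q(g)\le C$ and $\sum w_ie^{-y_i^2/k}\le C\sqrt k$. The arithmetic–geometric mean inequality and (2.5) give $\prod w_i\le(C_\epsilon/\sqrt k)^k$. The determinants in $\mathcal W$ are $e^{O(k)}$, so
$$\mathcal W(q,D,0)\ge L(q+D)\,k^{\alpha k/2}e^{-\omega k^2-C_\epsilon k}.$$

By (2.1) and (3.7), $|z_j|\le C_\epsilon\sqrt{\lambda_j}\,j^{1/4}$ for $j\ge2k$. Thus $\Delta=r_{q+D}/r_0-1$ satisfies $n\mathbf E_0\Delta^2\le C_\epsilon k$. By (2.2), it tends to zero uniformly on $\mathcal X_n$. On $\mathcal A$ it follows that
$$-\ln L(q+D)\le\Big|\sum_i\Delta(X_i)-n\mathbf E_0\Delta\Big|+\sum_i\Delta(X_i)^2 .$$
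The right side has mean at most $C_\epsilon k$. Jensen's inequality in $(q,D)$ and Lemma 2.3 prove (3.6). □

*Proof of Theorem 3.1.* Put $b_n=\beta_n^{1/(1-\alpha)}$ and let $S$ be as in Lemma 2.1. Gamma tail bounds give
$$P\big(|n^\alpha S-K_n|>\epsilon(K_n+n^\alpha\beta_n)\mid K_n\big)\le2e^{-c_\epsilon n^\alpha\beta_n}. \tag{3.8}$$
Since $b_n=o(n^\alpha\beta_n)$, it suffices to prove the LDP for $S/\beta_n$.

As $1\le K_n\le n$, the event $S>2n^{1-\alpha}$ has posterior probability at most $e^{-cn}$. The event $S<n^{-\alpha}$ has at most $C$ times the probability of $S\in[n^{-\alpha},2n^{-\alpha}]$. On the remaining range, powers of $s$ with a fixed exponent are $e^{O(k)}$. Integrating (3.5), and integrating (3.6) with Jensen's inequality, gives
$$\int_0^\infty s^{\theta/\alpha-1}Z(s)\,ds=\Omega_nk^{(1-\alpha)k}e^{O_P(k)}. \tag{3.9}$$
Under (1.1) we have $k=o(b_n)$. Also $k\ln(s/k^{1-\alpha})=o(t)$ uniformly for $s\ge x\beta_n$, for each $x>0$. Hence (3.5) gives the upper bound for half-lines $[x,\infty)$, and (3.6) gives the lower bound for open intervals. Let $\epsilon$ and $\delta$ tend to zero. □

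## 4 Deviations at the critical scale

**Theorem 4.1.** *Assume (A) and $0<\alpha<1$, and put $x_*=\alpha^{-\alpha}(\kappa/R)^{1-\alpha}$. The posterior law of $K_n/(n^\alpha(\ln n)^{1-\alpha})$ satisfies, in probability, an LDP with speed $\ln n$ and rate function*
$$J_\alpha(x)=RI_\alpha(x)-\kappa\ln(x/x_*)-(1-\alpha)\kappa\quad(x>0),\qquad J_\alpha(0)=\infty .$$
*In particular it concentrates at $x_*$.*

**Theorem 4.2.** *Assume (A) and $\alpha=0$. The posterior law of $K_n/\ln n$ satisfies, in probability, an LDP with speed $\ln n$ and rate function*
$$J_0(x)=(x-\kappa)\ln\frac{x-\kappa}\theta-(x-\kappa)+\theta\quad(x\ge\kappa),\qquad J_0(x)=\infty\quad(x<\kappa).$$
*In particular it concentrates at $\theta+\kappa$.*

Both theorems require the errors of Lemma 3.3 to cancel, up to $o(k)$, between two values of $s$. Fix $B>2$. Let $\mathcal S=[k^{1-\alpha}/B,Bk^{1-\alpha}]$ if $\alpha>0$, and $\mathcal S=[1/B,B]$ if $\alpha=0$. Constants may depend on $B$.

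Fix a large integer $M$, and put
$$U_j(\mu)=\sum_i\frac{e_j(X_i)}{r_\mu(X_i)}-n\int e_jf .$$
Call $\mu$ *good* if
$$|z|\le M\sqrt k,\qquad\#\mu^f\le M,\qquad\nu(\mathcal C^c)\le1/k,\qquad\mu(g)\le2,$$
and $|U_j|\le M\sqrt k\,e^{2a|j-2k|/3}$ for all $j$. Write $Z=Z^{\rm good}+Z^{\rm bad}$ accordingly.

**Lemma 4.3.** *If $|z(\mu)|\le M\sqrt k$, then $r_\mu\ge c$ on $\mathcal X_n$. For $s\in\mathcal S$,*
$$\mathbf E_0[Z^{\rm bad}(s);\mathcal A]\le\Omega_ns^ke^{Ck-cMk}.$$
*The constants do not depend on $M$.*

*Proof.* Consider the expansion
$$\sqrt{\gamma(y-x)}=e^{-x^2/8}\sum_i\frac{(x/2)^i}{\sqrt{i!}}\varphi_i(y).$$
On $\mathcal X_n$ we have $x^2/4\le(1-c)k$, because $2a<\sinh2a$. So the truncation $F$ at degree $k-\lceil\sqrt k\rceil$ has exponentially small error, both uniformly and in $L^2((1+y^2)dy)$. By (3.1), $\mu(F^2)\ge c$ and $\mu((y-x)^2F^2)\le C$. Since $|F|\le C$, this forces $\mu([x-C,x+C])\ge c$, and hence $r_\mu(x)\ge c$.

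Now apply (3.3) to the function $be_j1_{\mathcal X_n}/r_\mu$, with $b=\pm\sqrt k\,e^{-a|j-2k|/2}$. This function is $o(1)$ by (2.2), and $n\int_{\mathcal X_n^c}|e_j|f\le C$. We get $\mathbf E_0[Le^{bU_j};\mathcal A]\le e^{Ck}$. For a given $\mu$ with $|z|\le M\sqrt k$, violations of the bounds on the $U_j$ therefore contribute at most $e^{Ck-Mk}$. Multiply this by (3.2).

The contribution of $|z|>M\sqrt k$ is bounded by the shell sum in Lemma 3.3. The same sum, taken conditionally on $\mu^f$, handles $\#\mu^f>M$, an event of probability at most $e^{-cMk}$. Finally, $\mathbb E_se^{k^5\nu(\mathcal C^c)}\le2$, and $\mathbf E_0L\le e^{-cn}$ when $\mu(g)>2$. These two remaining cases contribute $O(e^{-k^4})$. □

The next lemma is the key step. It replaces $\nu$ by an arbitrary $D\in\mathcal D$ together with $l$ atoms, at almost no cost.

**Lemma 4.4.** *Fix $M$ and $\epsilon\in(0,1)$. On $\mathcal A$, one can assign to every good $\mu$ an integer $l$, with $|l-k|\le C_\epsilon$ and $N_\nu\le k^{3/4}$, so that the following holds. For every $D\in\mathcal D$ the measure $q=Q(m(\nu)-m(D))$ exists, and*
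$$\mathcal W(q,D,\mu^f)\ge L(\mu)\,e^{\Psi_l(\nu)-C\epsilon k}. \tag{4.1}$$
*Here $C$ may depend on $M$ but not on $\epsilon$.*

*Proof.* All terms $o(\cdot)$ are uniform in $\mu$ and $D$, with $M$ and $\epsilon$ fixed.

*Step 1: the choice of $l$.* Let $p_i$ be the orthonormal polynomials for $\langle\cdot,\cdot\rangle_\nu$, with
$$yp_i=d_{i+1}p_{i+1}+b_ip_i+d_ip_{i-1}.$$
Let $\mathcal J_i$ be the $i\times i$ Jacobi matrix. By (3.1), we can fix $l_0=k-O(1)$, with $l_0\le k$, such that the eigenvalues of $G_{l_0}(\nu)$ lie in $[c,C]$. Put $\varrho=1+\epsilon_0^2/81$. Let $l$ be the first $i\ge l_0$ for which
$$d_i^2\le\epsilon k\qquad\text{or}\qquad\varrho^{l_0-i}\le\epsilon .$$
Set $\pi_0=d_lp_l/\sqrt k$.

Suppose that $i\le l$ and $G_i(\nu)\ge c_\epsilon$. From $\nu(\mathcal C^c)\le1/k$ and (2.1), we get
$$\|yp\|_\nu^2\le\big((2+\epsilon_0)^2k+C_\epsilon\sqrt k\big)\|p\|_\nu^2,\qquad\deg p<i.$$
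So the spectrum of $\mathcal J_i$ is within $o(\sqrt k)$ of $\mathcal C$, and $d_i,|b_{i-1}|\le3\sqrt k$. If $l_0\le i<l$, the recurrence gives $\|p_i\|\le C_\epsilon$, so $G_{i+1}(\nu)$ is also bounded below. After boundedly many steps we obtain $G_l(\nu)\ge c_\epsilon$ and $\|\pi_0\|\le C_\epsilon$. In particular $N_\nu\le C_\epsilon\sqrt k$. The Hermite recurrence and (3.1) also give $G_l(\nu)\le C_\epsilon$.

Put $\Sigma_i(\zeta)=\sum_{j<i}|p_j(\zeta)|^2$. The matrix $\zeta-\mathcal J_i$ maps $(p_j(\zeta))_{j<i}$ to a vector whose only nonzero entry is $d_ip_i(\zeta)$. Therefore
$$\operatorname{dist}(\zeta,\operatorname{spec}\mathcal J_i)^2\,\Sigma_i(\zeta)\le d_i^2|p_i(\zeta)|^2. \tag{4.2}$$

*Step 2: subtracting $D$.* We claim that, for each fixed $d$,
$$\|\pi_0\|_{\bar u}=o(1),\qquad\|p_i\|_{\bar u}=o(1)\quad(k-d\le i<l). \tag{4.3}$$
First let $i<l_0$, and fix a large $d'>d$. Split the Hermite expansion as $p_i=p'+p''$, where $p'$ contains the degrees below $k-d'$. Orthogonality and (3.1) give
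$$c\|p'\|^2\le\|p'\|_\nu^2=-\langle p',p''\rangle_\nu\le\big(Ce^{-cd'}+\|(u_0-1)p''\sqrt\gamma\|_2\big)\|p'\|.$$
The norm inside the bracket is $o(1)$, because $p''$ has at most $d'$ terms and $u_0-1$ vanishes at infinity. Thus, up to an arbitrarily small error in $\|\cdot\|$, $p_i$ is a bounded combination of boundedly many $H_j$ with $j=k+O(1)$. The recurrence passes this property to the other $p_i$ and to $\pi_0$. Since $\bar u$ vanishes at infinity, (4.3) follows.

Now let $\deg p<l$. Split $p$ orthogonally for $\nu$ into a part of degree below $k-d$ and the rest. Apply $\bar u\le(1-c_\epsilon)u_0$ and (3.1) to the first part, with $d$ large, and (4.3) to the second. For $\deg p\le l$ we also have $\big|\|p\|_D^2-\|p\|_{\bar u}^2\big|\le\|v_D\|_\infty\|p\|^2$. We conclude that
$$G_l(D)\le(1-c_\epsilon)G_l(\nu),\qquad\|\pi_0\|_D=o(1).$$

Hence $q_\xi=Q(m(\nu)-\xi m(D))$ exists for $0\le\xi\le1$. Let $\pi_\xi$ be its node polynomial, with the same leading coefficient as $\pi_0$. For $\deg p<l$,
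$$\langle\pi_\xi-\pi_0,p\rangle_{\nu-\xi D}=\xi\langle\pi_0,p\rangle_D .$$
Taking $p=\pi_\xi-\pi_0$ yields
$$\|\pi_\xi-\pi_0\|_\nu=o(1),\qquad\|\pi_\xi\|_D=o(1). \tag{4.4}$$
By (4.2), $|\pi_\xi/\pi_0-1|(\zeta)\le o(\sqrt k)/\operatorname{dist}(\zeta,\operatorname{spec}\mathcal J_l)$. So the nodes of $q_\xi$ are within $o(\sqrt k)$ of $\mathcal C$.

*Step 3: the likelihood.* Let $\zeta$ be as in (2.3). Then (4.2) gives $\Sigma_{i+1}(\zeta)\ge\varrho\,\Sigma_i(\zeta)$ for $l_0\le i<l$, and hence
$$|\pi_0(\zeta)|^2\ge c\,\Sigma_l(\zeta)\ge c\varrho^{l-l_0}\Sigma_{l_0}(\zeta)\ge c\varrho^{l-l_0}|H_{l_0-1}(\zeta)|^2,$$
with $c$ independent of $\epsilon$.

For $j\ge2l$, let $\widetilde\Lambda_j$ be the remainder of $\Lambda_j$ modulo $\pi_0^2$. Given a real $y$, take the contour at distance $\epsilon_0\sqrt k/2$ or $\epsilon_0\sqrt k$ from $\mathcal C$, whichever is farther from $y$. The residue theorem gives
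$$\Lambda_j(y)1_{\{y\text{ inside}\}}-\widetilde\Lambda_j(y)=\frac{\pi_0(y)^2}{2\pi\mathrm i}\oint\frac{\Lambda_j(\zeta)}{\pi_0(\zeta)^2(\zeta-y)}\,d\zeta .$$
Let $\nu'$ be either $\nu$ or $q_1+D$. Both have the same moment vector as $q_0$, and both give mass at most $1/k$ to the exterior of the inner contour. Multiply the identity by $\gamma$, integrate against $\nu'$, and use (2.3):
$$|(\nu'-q_0)(\psi_j)|\le C\|\pi_0\|_{\nu'}^2\,\varrho^{l_0-l}k^{1/4}e^{a|j-2k|/4}+C/k .$$
For $\nu'=\nu$, the choice of $l$ gives $\|\pi_0\|_\nu^2\varrho^{l_0-l}\le9\epsilon$. For $\nu'=q_1+D$, orthogonality gives $\|\pi_0\|_{\nu'}\le\|\pi_1\|_{\nu'}=\|\pi_1\|_D=o(1)$.

Put $\mu'=q_1+D+\mu^f$ and $\Delta_j=z_j(\mu')-z_j(\mu)$. Then $\Delta_j=0$ for $j<2l$, and for all $j$
$$|\Delta_j|\le C\epsilon\sqrt k\,e^{-3a|j-2k|/4}.$$
By (2.2), $\Delta=r_{\mu'}-r_\mu$ is $o(1)$ on $\mathcal X_n$, where $r_\mu\ge c$. Goodness and the last condition in $\mathcal A$ give
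$$\ln\frac{L(\mu')}{L(\mu)}\ge\sum_j\Delta_jU_j(\mu)-C\sum_i\Delta(X_i)^2\ge-C\epsilon k. \tag{4.5}$$
Also $q_1(g)\le\mu'(g)=\mu(g)+o(1)\le3$.

*Step 4: the prior weight.* Let $\nu'$ now be either $\nu$ or $q_1$, and let $G=G_l(\nu')$. Its eigenvalues lie in $[c_\epsilon,C_\epsilon]$. Put $N=\sum_{i<l}\varphi_i^2$. From (3.1), $\int|u_0-1|N=o(k)$ and $D(N)=O(\sqrt k)$, the trace norm of $G-I$ is $o(k)$. Hence
$$\ln\det G=o(k),\qquad\int|N_{\nu'}-N|\,d\nu'\le\operatorname{tr}(|G^{-1}-I|G)=o(k). \tag{4.6}$$
Since $N_{\nu'}\asymp N$, we may replace $\ln N_{\nu'}$ by $\ln N$ in $\Psi_l(\nu')$, with an error $o(k)$.

The trace norm bound also gives, for each fixed $r$,
$$\int(y/\sqrt k)^rN\,d\nu'=\int(y/\sqrt k)^rN\,dy+o(k),$$
since the top $r$ terms of $N$ contribute $O(1)$. Thus the probability $N_{\nu'}\,d\nu'/l$, on the scale $\sqrt k$, converges to the semicircle law.

We use the following classical facts [1, 3, 10]:

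- $N\asymp(4l+l^{1/3}-y^2)^{1/2}$ for $|y|\le2\sqrt l$;
- $N\sim(4l-y^2)^{1/2}/(2\pi)$, uniformly for $y/\sqrt l$ in compact subsets of $(-2,2)$;
- $N'=-\sqrt l\,\varphi_l\varphi_{l-1}$, and $-N'(2\sqrt l)\asymp l^{1/3}$.

On $[2\sqrt l,\infty)$ the function $\varphi_l\varphi_{l-1}$ is positive and log-concave, so its tail integral $N$ is log-concave too. Define
$$F(y)=\tfrac12\ln(4l+C_1l^{1/3}-y^2)-\ln2\pi\qquad(|y|\le2\sqrt l),$$
and extend $F$ continuously by $\ln N$ plus a constant. The inner slope at $2\sqrt l$ is $-2l^{1/6}/C_1$, while the outer slope is at most $-cl^{1/6}$. So $F$ is concave for large $C_1$.

The difference $F-\ln N$ is bounded, and it tends to zero uniformly for $y/\sqrt l$ in compact subsets of $(-2,2)$. Put $\Phi=\alpha F+\ln\eta$, and let $y_i(\xi)$ be the nodes of $q_\xi$. The semicircle limit and (2.4) give
$$\Psi_l(\nu)\le\sum_i\Phi(y_i(0))+o(k),\qquad\Psi_l(q_1)=\sum_i\Phi(y_i(1))+o(k). \tag{4.7}$$

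It remains to compare the two sums. The formula for $N'$ and the Hermite recurrence give $|\Phi'(y)|\le C(1+|y|)$ almost everywhere on $|y|\le3\sqrt k$. Differentiate $m(q_\xi)=m(\nu)-\xi m(D)$ and test against $(y-y_i)\ell_i$. This gives
$$\dot y_i=-\int(y-y_i)\ell_i\,dD .$$
Furthermore
$$\sum_i\ell_i=N_{q_\xi}\le C_\epsilon\sqrt k,\qquad\sum_i(y-y_i)^2\ell_i\le C_\epsilon k\,\pi_\xi^2\gamma .$$
For the second bound, the left side is a constant multiple of $\pi_\xi^2\gamma$. Its leading coefficient is that of $N_{q_\xi}$, which is at most $C_\epsilon$ times that of $N_\nu$. The latter equals the leading coefficient of $k\pi_\xi^2\gamma$.

By the Cauchy–Schwarz inequality, (4.4) and $\int(1+y^2)\,dD\le C_\epsilon$,
$$\sum_i(1+|y_i|)|\dot y_i|\le\int\sum_i\big((1+|y|)|y-y_i|+(y-y_i)^2\big)\ell_i\,dD\le C_\epsilon\sqrt k+o(k).$$
Integrating over $\xi$ in (4.7) gives $\Psi_l(q_1)\ge\Psi_l(\nu)-o(k)$. Since $G_l(q_1+D)=G_l(\nu)$, this combines with (4.5) and (4.6) to prove (4.1). □

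**Proposition 4.5.** *On $\mathcal A$, for fixed $M$ and uniformly in $s,s'\in\mathcal S$,*
$$Z^{\rm good}(s)\,s^{-k}e^{V(s)}\le e^{o(k)}\,Z(s')\,s'^{-k}e^{V(s')}.$$

*Proof.* Let $D$ have the law of $\nu$ under $\mathbb P_{s'}$, conditioned to lie in $\mathcal D$. Let $F_l(m,\mu^f)$ be the mean of $\mathcal W(Q(m-m(D)),D,\mu^f)$, with the value zero where the quadrature does not exist. For a good $\mu$ with index $l$, Lemma 4.4 gives
$$L(\mu)\le e^{C\epsilon k}F_l(m(\nu),\mu^f)\,e^{-\Psi_l(\nu)}.$$
Apply (2.7) conditionally on $\mu^f$. These measures contribute at most
$$e^{C\epsilon k}A_ls^le^{-V(s)}\,\mathbb E_s\Big[\int F_l(m,\mu^f)\,dm;\ \#\mu^f\le M\Big]$$
to $Z^{\rm good}(s)$. On the other hand, (2.8), Lemma 2.3 and translation invariance of $dm$ give
$$Z(s')\ge e^{-C\epsilon k}A_ls'^le^{-V(s')}\,\mathbb E_{s'}\Big[\int F_l(m,\mu^f)\,dm;\ \#\mu^f\le M\Big].$$
The likelihood ratio between the two laws of $\mu^f$ is $(s/s')^{\#\mu^f}(1+o(1))$, which is bounded here. Sum over the boundedly many values of $l=k+O(1)$, and let $\epsilon\to0$. □

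*Proof of Theorem 4.1.* By (3.8), it suffices to treat $S/(\ln n)^{1-\alpha}$. Let $Z_*$ be the infimum of $Z(s)s^{-k}e^{V(s)}$ over $\mathcal S$. By Proposition 4.5, for $s\in\mathcal S$,
$$Z_*s^ke^{-V(s)}\le Z(s)\le Z_*s^ke^{-V(s)+o(k)}+Z^{\rm bad}(s).$$
By Lemma 4.3 and (3.9), the last term carries posterior mass at most $e^{-cMk+O_P(k)}$, where the $O_P$ bound is independent of $M$. By (3.5) and the bounds preceding (3.9), the complement of $\mathcal S$ has posterior mass at most $e^{-k\ln B+O_P(k)}$, where the $O_P$ bound is independent of $B$.

On $\mathcal S$ we have $s^{\theta/\alpha-1}=e^{o(k)}$. For $s=x(\ln n)^{1-\alpha}$, the function $s^ke^{-V(s)}$ is proportional to
$$\exp\{-(RI_\alpha(x)-\kappa\ln x+o(1))\ln n\}.$$
The function $RI_\alpha(x)-\kappa\ln x$ has its unique minimum at $x_*$, and $RI_\alpha(x_*)=(1-\alpha)\kappa$. Apply Laplace's method, and let $M\to\infty$, $B\to\infty$ and $\delta\to0$ in turn. □

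*Proof of Theorem 4.2.* Fix $\lambda\in\mathbb R$, and choose $B$ so that $\mathcal S$ contains $\theta$ and $\theta e^\lambda$. By Lemma 4.3 and (3.6), for large $M$ we have $Z\le2Z^{\rm good}$ at both points with probability at least $1-2\delta$. Proposition 4.5, applied in both directions, gives
$$\ln Z(\theta e^\lambda)-\ln Z(\theta)=\lambda k+o_P(k).$$
By Lemma 2.1,
$$\frac1{\ln n}\ln E[e^{\lambda K_n}\mid X_1,\dots,X_n]\to\kappa\lambda+\theta(e^\lambda-1)$$
in probability. Every subsequence has a further subsequence along which this holds almost surely for all rational $\lambda$, and hence for all $\lambda$ by convexity. The limit is finite and differentiable, with Legendre transform $J_0$. The Gärtner–Ellis theorem completes the proof. □

Under (A), Theorems 3.1 and 4.1 show that the scale $(\ln n)^{1-\alpha}$ of [5] is a true threshold for the mixture posterior. Above it, the data only multiply the rate function by $R$. At it, they add the term $-\kappa\ln x$. Below it, $K_n/(n^\alpha\beta_n)$ tends to infinity.

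The proofs use the Gaussian tails of $g_0$ and the order structure of the real line. They do not cover the range $\sigma^2\le\alpha\tau^2$, compactly supported mixing densities, or multivariate kernels.
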